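# Clarke variations and subsets of the reachable set of a discrete inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the closure of the cone reached by the Clarke linearization of a Lipschitz discrete inclusion with closed data in $\mathbf R^n$. It need not lie in Clarke's tangent cone to the reachable set, and we ask whether it is tangent to some subset. We prove that $K$ is the tangent cone of a Clarke regular subset whenever it is not a proper linear subspace of dimension at least two. For each such subspace we construct an inclusion for which no subset has $K$ in its Clarke cone. This exception disappears if the initial set and the values are convex, or if the data are subanalytic. We also determine the cones for which one subset can always carry the Clarke variations together with the first and second-order quasitangent variations. For subanalytic data such a subset is given explicitly.

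**Keywords:** Clarke's tangent cone, discrete inclusion, reachable set, variational inclusion, subanalytic set.

**2020 Mathematics Subject Classification:** 49J53, 49J52, 93B03, 93C55.

## 1. Introduction

Let $\bar x=(\bar x_0,\dots,\bar x_N)$ be a solution of the discrete inclusion
$$x_i\in F_i(x_{i-1}),\quad i=1,\dots,N,\qquad x_0\in X_0, \tag{1.1}$$
where $X_0\subset\mathbf R^n$ is closed and the maps $F_i:\mathbf R^n\to\mathcal P(\mathbf R^n)$ are Lipschitz, with nonempty closed values. The Clarke, quasitangent and second-order quasitangent derivatives give three variational inclusions along $\bar x$:
$$w_i\in C_{\bar x_i}F_i(\bar x_{i-1};w_{i-1}),\qquad w_0\in C_{\bar x_0}X_0, \tag{1.2}$$
$$y_i\in Q_{\bar x_i}F_i(\bar x_{i-1};y_{i-1}),\qquad y_0\in Q_{\bar x_0}X_0, \tag{1.3}$$
$$v_i\in Q^2_{(\bar x_i,y_i)}F_i(\bar x_{i-1},y_{i-1};v_{i-1}),\qquad v_0\in Q^2_{(\bar x_0,y_0)}X_0. \tag{1.4}$$
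The sets reached at step $N$ by (1.1)–(1.4) are denoted by $R_F^N$, $R_C^N$, $R_Q^N$ and $R_Q^2(y)$.

Cernea [6] approaches second-order necessary conditions under end point constraints by applying a theorem of Zheng [17] to a set $M$ such that
$$R_C^N\subset C_{\bar x_N}M, \tag{1.5}$$
$$R_Q^N\subset Q_{\bar x_N}M,\qquad R_Q^2(y)\subset Q^2_{(\bar x_N,y_N)}M\ \text{ for every solution } y \text{ of (1.3)}. \tag{1.6}$$
He takes $M=R_F^N$ and proves (1.6). The inclusion (1.5) for this set, stated in [6, Theorem 3.2] without a separate proof, is false. If $N=1$, $\bar x=0$, $X_0=[-r,r]^2$ and $F_1(a,b)=\{(a,ab)\}$ on $X_0$, then $R_C^1=\mathbf R\times\{0\}$. However, for every $r>0$ the set $R_F^1=\{p:|p_2|\le r|p_1|\le r^2\}$ has Clarke cone $\{0\}$ at the origin.

An optimal end point stays optimal on every subset that contains it, so the method does not need the whole reachable set. Call a *piece* any compact set $M$ with $\bar x_N\in M\subset R_F^N$. We ask when the following properties hold.

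- **(P1)** Some piece satisfies (1.5).
- **(P2)** Some piece is Clarke regular at $\bar x_N$, with tangent cone exactly $K:=\operatorname{cl}R_C^N$.
- **(P3)** Some piece satisfies both (1.5) and (1.6).

Each of (P2), (P3) implies (P1). We find all the cones that guarantee these properties (Theorem 3.11). For (P1) and (P2) the only exceptions are the linear subspaces with $2\le\dim K\le n-1$. Property (P3) is guaranteed precisely when $K=\{0\}$ or $K$ has interior points. Convexity of $X_0$ and of the values of the $F_i$ gives (P2) for every $K$, but need not give (P3).

Subanalytic data give both (P2) and (P3). For (P3) it is enough to discard the solutions that end too close to $\bar x_N$, and to take
$$M_\alpha=\{x_N:\ x\text{ solves (1.1)},\ |x-\bar x|\le1,\ |x_N-\bar x_N|\ge|x-\bar x|^\alpha\}.$$
A real exponent $\alpha>2$ works for all subanalytic data if and only if it is irrational.

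The closest earlier results are the rules for tangents and normals to an image set. The rule in [15, Theorem 6.43] involves all the preimages of the point under study. The estimate of the limiting normal cone through a single preimage assumes inner semicontinuity of the inverse map; see [3, Theorem 3.2], and [2] for refinements by inner calmness conditions. This assumption fails in the example above, which is also the standard example of a map germ whose image is not a set germ [10]. We assume nothing about the inverse map. In particular, Theorem 3.8 recovers the single-preimage estimate for arbitrary subanalytic data, after an infinitely flat change of the local image.

A related question is whether Clarke's cone is an approximating cone in the sense of the set separation method. Bressan [5] gave a counterexample, and Motta, Palladino and Rampazzo [14] recently gave sufficient conditions, such as prox-regularity. We have not found (P1)–(P3) considered in the literature.

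Section 2 collects the notation and the auxiliary facts. Section 3 treats general, convex and subanalytic data, in this order, and ends with the classification.

## 2. Preliminaries

We write $B$ for the closed Euclidean unit ball, $d(\cdot,X)$ for the distance to $X$, and $K^+$, $K^-$ for the positive and negative dual cones. Let $X$ be closed and $x\in X$. As $s\to0+$, the tangent sets are defined by
$$v\in T_xX\iff\liminf d(x+sv,X)/s=0,\qquad v\in Q_xX\iff d(x+sv,X)=o(s),$$
$$w\in Q^2_{(x,v)}X\iff d(x+sv+s^2w,X)=o(s^2),$$
$$v\in C_xX\iff d(x'+sv,X)/s\to0\ \text{ when also } x'\to x,\ x'\in X.$$
The derivatives in (1.2)–(1.4) are the maps whose graphs are the corresponding tangent sets to $\operatorname{graph}F_i$. The cone $C_xX$ is closed and convex, and $T_xX+C_xX\subset T_xX$ (see [1]). The set $X$ is *Clarke regular* at $x$ if $T_xX=C_xX$.

Put $\widehat{\mathcal N}_xX=(T_xX)^-$. The limiting normal cone $\mathcal N_xX$ consists of the limits of vectors $\xi_j\in\widehat{\mathcal N}_{x_j}X$ with $x_j\to x$. We use two facts from [15, Chapter 6]. First, the map $x\mapsto\mathcal N_xX$ has closed graph and
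$$C_xX=(\mathcal N_xX)^-. \tag{2.1}$$
Second, if $h$ is $C^1$ near $x$ and $\xi\in\widehat{\mathcal N}_x(X\cap\{h\le0\})$, then there are $\lambda,\mu\ge0$ such that
$$\lambda+\mu=1,\qquad \mu h(x)=0,\qquad \lambda\xi-\mu\nabla h(x)\in\mathcal N_xX. \tag{2.2}$$

If $0\in X$, let $\varepsilon_X(r)$ be the least nonnegative number such that
$$d(x+v,X)\le\varepsilon_X(r)|v|\qquad\forall x\in X\cap rB,\ \forall v\in C_0X\cap rB. \tag{2.3}$$
The function $\varepsilon_X$ is nondecreasing and at most $1$. It tends to $0$ with $r$, because the unit vectors of $C_0X$ form a compact set.

**Hypothesis 2.1.** *The set $X_0$ is closed, the maps $F_i$ have nonempty closed values, and there is $L>0$ with $F_i(a)\subset F_i(b)+L|a-b|B$ for all $a,b,i$.*

A *system* is an inclusion (1.1) satisfying Hypothesis 2.1, together with a solution $\bar x$. After a translation we always take $\bar x=0$. The solution set $S_F\subset\mathbf R^{(N+1)n}$ is closed, and $R_F^N=\pi(S_F)$, where $\pi x=x_N$. The set $R_C^N$ is a convex cone, so it equals its closure $K$ whenever $K$ is a subspace.

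The next lemma is the argument of [6], carried out in the space of solutions.

**Lemma 2.2.** *Solutions $w,y,v$ of (1.2), (1.3), (1.4) belong to $C_0S_F$, $Q_0S_F$, $Q^2_{(0,y)}S_F$, respectively. Consequently, (1.6) holds for every piece $M$ such that*
$$d(\pi x,M)=o(|x|^2)\quad\text{as } x\to0,\ x\in S_F. \tag{2.4}$$

**Proof.** The Lipschitz property gives $d(b,F_i(a))\le(1+L)\,d((a,b),\operatorname{graph}F_i)$. For any $x\in\mathbf R^{(N+1)n}$, choose $x_0'\in X_0$ nearest to $x_0$, and then successively $x_i'\in F_i(x'_{i-1})$ nearest to $x_i$. This yields, with a constant $c=c(L,N)$,
$$d(x,S_F)\le c\Big(d(x_0,X_0)+\sum_{i=1}^N d\big((x_{i-1},x_i),\operatorname{graph}F_i\big)\Big).$$
Apply this at the points $x+sw$ with $x\in S_F$, at $sy$, and at $sy+s^2v$. The last assertion follows on applying $\pi$. ∎

A map $\zeta$ is called *strictly small* if $\zeta(0)=0$ and its Lipschitz constant on the part of its domain lying in $rB$ tends to $0$ with $r$.

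**Lemma 2.3.** (a) *If $Y\ni0$ is compact and a linear map $A$ vanishes on $Y$ only at $0$, then $A(C_0Y)\subset C_0A(Y)$.*

(b) *If $K$ is a subspace and, for some $\delta>0$, there is $\Phi:K\cap\delta B\to R_F^N$ with $\Phi-\mathrm{id}$ strictly small, then* (P2) *holds.*

**Proof.** (a) If $x^j\in Y$ and $Ax^j\to0$, then $x^j\to0$. Moreover, $d(Ax^j+sAw,A(Y))\le\|A\|\,d(x^j+sw,Y)$.

(b) Decrease $\delta$ so that $\Phi-\mathrm{id}$ has Lipschitz constant at most $1/2$, and put $M=\Phi(K\cap\delta B)$. Then $\Phi(z)\to0$ forces $z\to0$. The relation $\Phi(z+sk)=\Phi(z)+sk+o(s)$ as $(z,s)\to0$ gives $K\subset C_0M$. The relation $\Phi(z)=z+o(|z|)$ gives $T_0M\subset K$. ∎

For convex data we need the finiteness principle of Fefferman and Shvartsman.

**Theorem 2.4** ([8, Theorem 1.1]). *Let $H$ map a metric space into the nonempty compact convex subsets of $\mathbf R^n$. If the restriction of $H$ to every set of at most $2^n$ points has a selection with Lipschitz constant at most $c$, then $H$ has a selection with Lipschitz constant at most $\gamma(n)c$.*

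For subanalytic data we use the following facts, for which we refer to [7]. Bounded subanalytic sets are definable in the o-minimal structure $\mathbf R_{an}$, and curves definable in $\mathbf R_{an}$ have convergent Puiseux expansions. The larger structure $\mathbf R_{an,\exp}$ is also o-minimal. Curve selection and Whitney stratification are available in every o-minimal structure.

The next lemma is known. Part (a) is a form of the projection formula of [4]. Part (b) is the semismooth* property of [9], proved for subanalytic sets in [11].

**Lemma 2.5.** *Let $X\ni0$ be closed and definable in an o-minimal structure.*

(a) *If $(x(t),\xi(t))$ is a definable curve with $\xi(t)\in\mathcal N_{x(t)}X$, then $\langle\xi(t),x'(t)\rangle=0$ for small $t>0$.*

(b) *One has $\langle\xi,x\rangle=o(|\xi||x|)$ as $x\to0$ in $X$, uniformly for $\xi\in\mathcal N_xX$.*

**Proof.** Take a definable Whitney stratification of $X$. Vectors of $\widehat{\mathcal N}_xX$ are orthogonal to the stratum through $x$. By Whitney's condition (a), so are those of $\mathcal N_xX$. For small $t$ the curve is $C^1$ and lies in one stratum, which proves (a).

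If (b) failed, curve selection would give a curve as in (a) with $x(t)\to0$, $|\xi(t)|=1$ and $|\langle\xi(t),x(t)\rangle|\ge c|x(t)|>0$. This contradicts (a), since $x/|x|$ and $x'/|x'|$ have the same limit. ∎

## 3. The main results

We begin with the cones for which the answer is always positive.

**Theorem 3.1.** *If $K$ is not a linear subspace, or if $\dim K\le1$, then the system has property* (P2).

**Proof.** Write $\varepsilon=\varepsilon_{S_F}$. Suppose first that $K$ is not a subspace. There is a unit vector $\ell\in K^+$ that is not orthogonal to $K$. Put
$$\lambda(x)=\langle\ell,\pi x\rangle,\qquad \phi(t)=\int_0^t\sqrt{\varepsilon(\sqrt\tau)}\,d\tau,$$
$$Y=\{x\in S_F:\ |x|^2\le\lambda(x),\ d(\pi x,K)\le\phi(\lambda(x))\},\qquad M=\pi(Y).$$
The set $Y$ is compact, and $\pi$ vanishes on it only at $0$. Since $\phi(t)=o(t)$, we have $T_0M\subset K$.

Let $w$ solve (1.2), with $|w|=1$ and $c:=\lambda(w)>0$. By Lemma 2.2 and (2.3), for $x\in Y$ and $s>0$ there is
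$$x'=x+s(w+e)\in S_F,\qquad |e|\le\varepsilon(\max\{|x|,s\}).$$
If $x$ and $s$ are small, then $|e|\le c^2/16$, $s\le c/4$ and $|x'|^2\le|x|^2+cs/2$. Hence
$$\lambda(x')\ge\lambda(x)+cs/2\ge|x'|^2.$$
For $\tau\ge\lambda(x)+cs/4$ one has $\sqrt\tau\ge\max\{|x|,s\}$. Using also $\pi w\in K$, we obtain
$$\phi(\lambda(x'))-\phi(\lambda(x))\ge\frac{cs}4\sqrt{|e|}\ge s|e|\ge d(\pi x',K)-d(\pi x,K).$$
Thus $x'\in Y$, and so $w\in C_0Y$. By Lemma 2.3(a), $C_0M$ contains every $k\in R_C^N$ with $\langle\ell,k\rangle>0$. These vectors are dense in $K$. Therefore $K\subset C_0M\subset T_0M\subset K$.

If $K=\{0\}$, take $M=\{0\}$. Finally, let $K=\mathbf Rk$ be a line. After rescaling $k$, there are $w^\pm\in C_0S_F\cap B$ with $\pi w^\pm=\pm k$. We use the familiar construction of a Lipschitz arc along a Clarke tangent vector (compare [12]).

For $w=w^\pm$ and a step $h>0$, put $x^0=0$ and let $x^{j+1}\in S_F$ be nearest to $x^j+hw$. Then
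$$|x^{j+1}-x^j|\le2h,\qquad |x^{j+1}-x^j-hw|\le h\,\varepsilon(2(j+1)h).$$
As $h\to0$, a subsequence of the interpolating polygons converges to an arc $\gamma^\pm:[0,1]\to S_F$. On $[0,r]$ the map $\gamma^\pm(t)-tw^\pm$ has Lipschitz constant at most $\varepsilon(3r)$. Lemma 2.3(b) applies to $\Phi(\pm tk)=\pi\gamma^\pm(t)$. ∎

**Theorem 3.2.** *If $K=\{0\}$ or $\operatorname{int}K\ne\emptyset$, then the system has property* (P3). *If $K=\mathbf R^n$, it also has* (P2).

**Proof.** For $K=\{0\}$ take $M=\pi(S_F\cap B)$. Otherwise let $e\in\operatorname{int}K$. It is interior to a simplex with vertices in $R_C^N$. So, after rescaling $e$, there is $\delta>0$ with $e+2\delta B\subset\pi(C_0S_F\cap B)$. Choose $r>0$ with $\varepsilon_{S_F}(3r)\le\delta$. We claim that
$$\pi x+s(e+\delta B)\subset R_F^N\qquad\forall x\in S_F\cap rB,\ 0<s\le r. \tag{3.1}$$

This is a version of Rockafellar's theorem on hypertangents (see [15]), and we prove it by the Lyusternik–Graves iteration. Let $p=\pi x+s(e+\delta b)$ with $b\in B$. Choose $w\in C_0S_F\cap B$ with $\pi w=e+2\delta b$, and let $x'\in S_F$ be nearest to $x+\frac s2w$. Then $|x'-x|\le s$ and
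$$p=\pi x'+\tfrac s2(e+\delta b')\quad\text{for some } b'\in B.$$
Repeating this step, we obtain a sequence in $S_F\cap3rB$ that converges to a solution with end point $p$. This proves (3.1).

If $0\in\operatorname{int}R_F^N$, a small ball is the required piece. This happens when $K=\mathbf R^n$, as one sees by taking $e=0$ and $x=0$. If $0\notin\operatorname{int}R_F^N$, put
$$Y=\{(x,s):x\in S_F\cap rB,\ |x|^3\le s\le r\},\qquad A(x,s)=\pi x+se,\qquad M=A(Y).$$
By (3.1), $A$ maps $Y\setminus\{0\}$ into $\operatorname{int}R_F^N$. Thus $M$ is a piece and $A$ vanishes on $Y$ only at $0$. Since $|x|^3$ has zero gradient at the origin, $(w,\sigma)\in C_0Y$ for all $w\in C_0S_F$ and $\sigma>0$. Lemma 2.3(a), with $\sigma\to0$, gives (1.5). Finally, $d(\pi x,M)\le|e||x|^3$ for small $x\in S_F$, so (2.4) holds. ∎

We now show that no other cones have these properties. In all the examples $N=1$. We specify a compact set $X_0$ in a linear subspace of $\mathbf R^n$, and a map $f$ that is Lipschitz on a cube of this subspace centered at $0$ and containing $X_0$. It is understood that $F_1(x)=\{f(\Pi x)\}$, where $\Pi$ is the nearest point projection onto the cube. Then $R_F^1=f(X_0)$, and $R_C^1=f'(0)C_0X_0$ if $f$ is $C^1$. Since $R_F^1$ is compact and tangent sets do not change under closure, the examples also exclude subsets that are not closed.

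The first example has branch points accumulating at the origin, a device reminiscent of Wermer's sets [16]. A subset that follows all horizontal directions can go around a branch point, and is then forced to return to the origin on a sloping sheet.

**Theorem 3.3.** *For every subspace $K\subset\mathbf R^n$ with $2\le\dim K\le n-1$ there is a system, with $N=1$ and $f$ quadratic, such that $R_C^1=K$ and* (P1) *fails.*

**Proof.** Let $k=\dim K$. We work in $\mathbf R^k\times\mathbf R\subset\mathbf R^n$, with $K=\mathbf R^k\times\{0\}$. Points are written $(z,w)$, where $z=(u,v,y)\in\mathbf R\times\mathbf R\times\mathbf R^{k-2}$. For $j\ge1$ put $r_j=4^{-j}$, $c_j=2^{-j}$ and
$$h_j(z)=c_j\min\Big\{\sqrt{(u-r_j)^2+v^2},\ 2r_j-u\Big\},\qquad u\le2r_j,$$
$$m_j(z)=c_j\operatorname{sgn}(v)\min\{|v|,\ 2u-r_j\},\qquad r_j/2\le u\le r_j.$$
The graphs of $h_j$, $-h_j$ and $m_j$ are called the *sheets of index $j$*. They are closed, and none contains the origin. Let $W$ be the union of all the sheets and of $W_\infty=\{u\le0,\ w=0\}$. As $j\to\infty$ the sheets accumulate only on $W_\infty$, so $W$ is closed. Define
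$$X_0=W\cap[-1,1]^{k+1},\qquad f(z,w)=(z,uw).$$

*Step 1: $R_C^1=K$.* Since $f'(0)(z,w)=(z,0)$, it suffices to prove $K\subset C_0W$. Fix $J$. Near the origin, $W$ consists of points of $W_\infty$ and of sheets of index greater than $J$. Each of these sets is the graph of a $2c_J$-Lipschitz function whose domain is invariant under translations in $(v,y)$. As $J$ is arbitrary, the $(v,y)$-directions belong to $C_0W$.

Now fix $(v,y)$, and choose $\sigma=\pm1$ with $\sigma v\ge0$. Let $b(u)$ equal $0$ for $u\le0$, $m_j$ on $[r_j/2,r_j]$, and $\sigma h_j$ on $[r_j,2r_j]$. These definitions agree at common end points, and $b$ is $2c_J$-Lipschitz on $(-\infty,2r_J]$. The same is true if, for some $j>J$, we replace $b$ by $h_j$ or by $-h_j$ on $(-\infty,2r_j]$. The graphs of all these functions lie in $W$ and cover $W$ near the origin. Hence $\pm e_1\in C_0W$, and $K\subset C_0W$ by convexity.

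*Step 2: some relatively open parts of $R_F^1$.* For $\sigma=\pm1$ consider the connected open set
$$\Omega_j^\sigma=\{z:\ 0<u<2r_j,\ |v|<r_j,\ |y|<r_j\}\setminus\{z:\ u=r_j,\ \sigma v\ge0\}.$$
Over $\Omega_j^\sigma$, the graph of $\sigma h_j$ meets no other sheet. This follows from three observations.

- One has $h_j>0$ on $\Omega_j^\sigma$, and $m_i$ is not defined there if $i<j$.
- If $i<l$ and $u\le2r_l$, then $h_i\ge c_i(r_i-u)>c_l(2r_l-u)\ge h_l$.
- On the domain of $m_l$ one has $|m_l|<h_l$ for $u<r_l$, and $m_l=\operatorname{sgn}(v)h_l$ for $u=r_l$.

The family of sheets is locally finite in $\{u>0\}$. The map $f$ preserves $u$ and is a homeomorphism of this half-space. Therefore
$$G_j^\sigma=\{(z,\sigma uh_j(z)):z\in\Omega_j^\sigma\}$$
is relatively open in $R_F^1$. These sets shrink to the origin as $j\to\infty$.

*Step 3: a piece $M$ with $K\subset C_0M$ contains some $G_i^\sigma$.* Choose $r$ with $\varepsilon_M(r)\le1/2$. The set $M$ contains points $f(z_j,w_j)=\frac32r_j(e_1+o(1))$ with $(z_j,w_j)\in X_0$. The form of $f$ shows that $(z_j,w_j)\to0$. For large $j$ the first coordinate is in $(r_j,2r_j)$, so $f(z_j,w_j)\in G_i^\sigma$ for some $\sigma$ and $i\le j$. No sheet contains the origin, so $i\to\infty$ with $j$. Thus $M$ meets some $G_i^\sigma\subset rB$.

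Let $A$ be the projection of $M\cap G_i^\sigma$ on $\Omega_i^\sigma$. It is nonempty and relatively closed. Suppose that $A\ne\Omega_i^\sigma$. By connectedness, some $z^*\in\Omega_i^\sigma\setminus A$ has a nearest point $z\in A$. Apply (2.3) to $M$, at the point of $G_i^\sigma$ over $z$, with the vector $s(z^*-z,0)$. For small $s$ the resulting point of $M$ lies in $G_i^\sigma$, by Step 2. Its projection is within $(1-s/2)|z^*-z|$ of $z^*$, a contradiction. Hence $G_i^\sigma\subset M$.

*Step 4: conclusion.* Near the point of $G_i^\sigma$ over $(u,0,0)$, with $0<u<r_i$, the set $M$ is the graph of the smooth function $\sigma c_iu\sqrt{(u-r_i)^2+v^2}$. Letting $u\to0+$, we find
$$(c_ir_ie_1,-\sigma)\in\mathcal N_0M.$$
By (2.1), this contradicts $e_1\in C_0M$. ∎

**Theorem 3.4.** *For every closed convex cone $K\ne\{0\}$ with empty interior there is a system, with $N=1$ and $f$ quadratic, such that $R_C^1=K$ and* (P3) *fails.*

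**Proof.** Let $V$ be the span of $K$, and work in $V\times\mathbf R\subset\mathbf R^n$. Put $B_V=B\cap V$. Choose a unit vector $k$ and $\delta\in(0,1)$ with $k+2\delta B_V\subset K$. Let $D=\{0\}\cup\{j^{-1/2}:j\ge1\}$ and
$$X_0=\{(z,\lambda):\lambda\in D,\ z+\lambda k\in K\cap B\},\qquad f(z,\lambda)=(z,\lambda\langle k,z\rangle).$$
Since $C_0D=\{0\}$, we have $C_0X_0=K\times\{0\}$ and $R_C^1=K$.

Suppose that a piece $M$ satisfies (1.5) and (1.6). We have $d(t,D)=O(t^3)$ and $f(-tk,t)=(-tk,-t^2)$. By (1.6), $M$ therefore contains points $(-tk,-t^2)+o(t^2)$ as $t\to0+$. Fix a small $t$ with $3\varepsilon_M(4t)\le\delta$. The corresponding point has the form
$$P(s,b)=f\big(-s(k+\delta b),\lambda\big),\qquad s=t,\quad b\in B_V,\quad\lambda\in D\setminus\{0\}.$$
Keep this $\lambda$ fixed. For $s>0$ and $b\in B_V$ we have $|P(s,b)|\le4s$. Also $\langle k,k+\delta b\rangle>0$, and $\lambda$ is isolated in $D$. Hence, near $P(s,b)$, the set $R_F^1$ lies in $H=\{(z,\lambda\langle k,z\rangle):z\in V\}$.

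Let $P(s,b)\in M$ with $0<s\le t$. Apply (2.3) with the vector $\tau(k+2\delta b)\in K$, where $\tau>0$ is small. We obtain a point of $M\cap H$ whose first component is
$$-(s-\tau)k-\delta\big((s-2\tau)b-\tau b''\big),\qquad b''\in B_V.$$
This point is $P(s-\tau,b')$ for some $b'\in B_V$. So the numbers $s\in(0,t]$ for which some $P(s,b)$ lies in $M$ have no least element. By compactness, their infimum is $0$. Near each such point $M\subset H$, and hence $(\lambda k,-1)\in\mathcal N_0M$. This contradicts $(k,0)\in C_0M$. ∎

The obstruction of Theorem 3.3 does not occur for convex data. The graphs of the $F_i$ are not assumed to be convex or regular.

**Theorem 3.5.** *If $X_0$ and all the values of the $F_i$ are convex, then the system has property* (P2).

**Proof.** By Theorem 3.1 we may assume that $K$ is a subspace, with a basis $e_1,\dots,e_k$. Choose solutions $w^1,\dots,w^{2k}$ of (1.2) with end points $e_1,\dots,e_k,-e_1,\dots,-e_k$. For $t\in\mathbf R^{2k}$ put $\sigma(t)=\sum t_aw^a$ and $\|t\|=\sum|t_a|$. Inequalities between such vectors are taken coordinatewise.

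We construct a strictly small map $\zeta=(\zeta_0,\dots,\zeta_N)$ on a set $P=\{t\ge0:\|t\|\le\delta\}$ such that $\sigma(t)+\zeta(t)\in S_F$. Lemma 2.3(b) then applies to $\Phi(z)=z+\zeta_N(z^+,z^-)$, where $z^\pm$ are the positive and negative parts of the coordinate vector of $z$.

Put $F_0\equiv X_0$ and $\sigma_{-1}=\zeta_{-1}=0$. Suppose that $\zeta_{i-1}$ has been found, and define the compact convex sets
$$H(t)=\{y\in\|t\|B:\ \sigma_i(t)+y\in F_i(\sigma_{i-1}(t)+\zeta_{i-1}(t))\}.$$
Let $t\le t'$ and $y\in H(t)$. The vector $(\sigma_{i-1},\sigma_i)(t'-t)$ belongs to $C_0(\operatorname{graph}F_i)$. By (2.3), the Lipschitz property of $F_i$ and the strict smallness of $\zeta_{i-1}$,
$$d\big(\sigma_i(t')+y,\ F_i(\sigma_{i-1}(t')+\zeta_{i-1}(t'))\big)\le\omega(\|t'\|)\|t'-t\|,$$
where $\omega(r)\to0$ as $r\to0$. Enlarge $\omega$ to a continuous, strictly increasing, concave function with $\omega(0)=0$. Decrease $\delta$ so that $\omega(\delta)\le1$. Since $\|t'\|=\|t\|+\|t'-t\|$, we obtain
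$$H(t)\subset H(t')+\omega(\|t'\|)\|t'-t\|B\qquad\text{for } t\le t'. \tag{3.2}$$
As $H(0)=\{0\}$, all the sets $H(t)$ are nonempty.

For arbitrary $t,t'\in P$ put
$$D(t,t')=\omega(\max\{\|t\|,\|t'\|\})\|t-t'\|,\qquad\rho(t,t')=\big\|\omega(\|t\|)t-\omega(\|t'\|)t'\big\|.$$
If $r=\|t\|\le r'=\|t'\|$, then $|\rho-D|\le r(\omega(r')-\omega(r))$. By concavity, the last quantity is at most $\omega(r')(r'-r)\le D$. It is also at most $r'\omega(r')-r\omega(r)\le\rho$. Thus $D/2\le\rho\le2D$, and $\rho$ is a metric.

If $s$ is the coordinatewise minimum of $t$ and $t'$, then $D(s,t)\le D(t,t')$. Together with (3.2), this gives
$$\rho(s,t)\le4\rho(t,t'),\qquad H(s)\subset H(t)+2\rho(t,t')B. \tag{3.3}$$

We claim that for any $t^1,\dots,t^m\in P$ there are $y^a\in H(t^a)$ with $|y^a-y^b|\le c_m\rho(t^a,t^b)$, where $c_1=0$ and $c_m=5c_{m-1}+4$. Let $t^{m-1},t^m$ be a closest pair, at distance $\Delta$. Replace this pair by its coordinatewise minimum $s$. The induction hypothesis gives $y^1,\dots,y^{m-2}$ and $y\in H(s)$. By (3.3), we can choose $y^{m-1},y^m$ within $2\Delta$ of $y$. Then $|y^{m-1}-y^m|\le4\Delta$. For $a\le m-2<b$,
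$$|y^a-y^b|\le c_{m-1}\big(\rho(t^a,t^b)+4\Delta\big)+2\Delta\le c_m\rho(t^a,t^b).$$
This proves the claim.

By Theorem 2.4, $H$ has a selection $\zeta_i$ that is Lipschitz for $\rho$. Since $\rho\le2D$, it is strictly small. The induction on $i$ is complete. ∎

**Example 3.6.** *Convex data need not give* (P3). Identify $\mathbf R^6$ with $\mathbf R^2\times\mathbf C^2$, and let $X_0=[-1,1]^2\subset\mathbf R^2$. Choose functions $\rho_1(a),\rho_2(a)\in(0,|a|^3]$ that are constant on each interval where $\cos(1/a)$, respectively $\sin(1/a)$, does not vanish. Put $w(0,y)=0$ and
$$w(a,y)=\big(\rho_1\cos(1/a)\,e^{iy/\rho_1},\ \rho_2\sin(1/a)\,e^{iy/\rho_2}\big),\qquad f(a,y)=(a,ay,w(a,y)).$$
The map $w$ is Lipschitz, $|w|\le|a|^3$, $|\partial_aw|\le|a|$ wherever this derivative exists, and $|\partial_yw|=1$ for $a\ne0$. Thus $\pm e_1\in R_C^1$ and $f(t,t)=te_1+t^2e_2+o(t^2)$.

A piece $M$ satisfying (1.5) and (1.6) contains points $f(a_0,y_0)$ with $a_0,y_0=t+o(t)$. Fix one with $t>0$ small, and put
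$$\Delta=\{(a,y):0<a\le a_0,\ |y-y_0|\le(a_0-a)/2\}.$$
Let $(a,y)\in\Delta$, $p=f(a,y)\in M$ and $\varepsilon=\varepsilon_M(|p|)$. For small $s$ there is $f(a',y')\in M$ within $\varepsilon s$ of $p-se_1$. The first two coordinates show that $|a-a'-s|\le\varepsilon s$, and that $y'\to y$ as $s\to0$. Since $t$ is small, the remaining coordinates give
$$|y'-y|\le(1+o(1))(\varepsilon+2a)s\le(a-a')/2.$$
So $(a',y')\in\Delta$ and $a'<a$. As in Theorem 3.4, there are therefore such points $p$ with $a\to0$, and then $\varepsilon\to0$. But the second coordinate gives
$$\varepsilon s\ge ay-a'y'\ge(y-a)(a-a').$$
This is impossible, since $y\ge y_0-a_0/2>0$ and $a-a'\ge(1-\varepsilon)s$.

We turn to *subanalytic systems*, those for which $X_0$ and the graphs of the $F_i$ are subanalytic. Then $X:=S_F\cap B$ is definable in $\mathbf R_{an}$. Let $\Gamma$ be the set of $(x,\eta,\theta,\kappa)$ such that $x\in X$, $\langle\eta,\pi x\rangle\ne0$, $\theta=\pi x/|\pi x|$ and, for some $\nu>0$,
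$$\pi^*\eta-\nu x\in\mathcal N_xX,\qquad\kappa=\frac{\langle\eta,\pi x\rangle}{\nu|x|^2}.$$
Let $E$ be the set of $\kappa\in\mathbf R$ such that $(0,\eta,\theta,\kappa)\in\operatorname{cl}\Gamma$ for some $\eta,\theta$ with $\langle\eta,\theta\rangle\ne0$. The next proof adapts the argument by which Kurdyka, Mostowski and Parusiński obtain the characteristic exponents of an analytic function [13, Proposition 4.2].

**Lemma 3.7.** *The set $E$ is a finite set of positive rationals.*

**Proof.** Let $(0,\eta,\theta,\kappa)$ be as in the definition of $E$. It is the limit, as $t\to0+$, of a curve in $\Gamma$ definable in $\mathbf R_{an}$. Along this curve there are Puiseux expansions
$$|x(t)|=at^\beta+\cdots,\qquad\pi x(t)=bt^\gamma\theta+\cdots,$$
with $a,b>0$ and positive rational $\beta,\gamma$. The number $\nu(t)$ is determined by the curve, so it is definable. Lemma 2.5(a) gives $\langle\eta(t),\pi x'(t)\rangle=\nu(t)|x(t)|\,|x(t)|'$. Since $\langle\eta,\theta\rangle\ne0$,
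$$\kappa(t)=\frac{\langle\eta(t),\pi x(t)\rangle}{\langle\eta(t),\pi x'(t)\rangle}\cdot\frac{|x(t)|'}{|x(t)|}\longrightarrow\frac\beta\gamma.$$
Thus $E$ consists of positive rationals. It is definable and contains no interval, so it is finite. ∎

Put $\psi_\alpha(r)=r^\alpha$ for $2<\alpha<\infty$, and $\psi_\infty(r)=e^{-1/r}$ with $\psi_\infty(0)=0$. Define the pieces
$$M_\alpha=\pi(Y_\alpha),\qquad Y_\alpha=\{x\in X:\psi_\alpha(|x|)\le|\pi x|\}.$$

**Theorem 3.8.** *Consider a subanalytic system. Let $2<\alpha\le\infty$ and $1/\alpha\notin E$; this includes $\alpha=\infty$ and every irrational $\alpha>2$. Then $M_\alpha$ satisfies (1.5) and (1.6), and*
$$\mathcal N_0M_\alpha\subset\{q:\pi^*q\in\mathcal N_0S_F\}. \tag{3.4}$$
*Moreover, let $X_N\ni0$ be any subanalytic target and $g$ any continuous subanalytic cost. Then $\bar x=0$ is a local minimizer of $g(x_N)$ over the solutions ending in $X_N$ if and only if $0$ is a local minimizer of $g$ on $M_\infty\cap X_N$.*

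**Proof.** We omit the index $\alpha$. Every $x\in X\setminus Y$ has $|\pi x|<\psi(|x|)$. Hence $d(\pi x,M)\le\psi(|x|)$ on $X$, and (1.6) follows from Lemma 2.2.

To prove (3.4), let $q_j\in\widehat{\mathcal N}_{p_j}M$ with $p_j\to0$ and $q_j\to q$. Write $p_j=\pi x^j$ with $x^j\in Y$. Then $r_j:=|x^j|\to0$ and $\pi^*q_j\in\widehat{\mathcal N}_{x^j}Y$.

If $p_j=0$, then $x^j=0$. In this case $\pi^*q_j\in\widehat{\mathcal N}_0X$, because $\pi x=o(|x|)$ on $X\setminus Y$. We may therefore assume that $p_j\ne0$ for all $j$. Put $\theta_j=p_j/|p_j|$ and apply (2.2) with $h(x)=\psi(|x|)-|\pi x|$. We get
$$\pi^*\eta_j-\nu_jx^j\in\mathcal N_{x^j}X,\qquad\eta_j=\lambda_jq_j+\mu_j\theta_j,\qquad\nu_j=\mu_j\psi'(r_j)/r_j. \tag{3.5}$$
Pass to a subsequence on which $\theta_j$ converges and $\mu_j\to\mu$.

Suppose that $\mu>0$. Then $|p_j|=\psi(r_j)$ for large $j$. The set $M$ is definable in $\mathbf R_{an,\exp}$, so Lemma 2.5(b) gives $\langle q_j,\theta_j\rangle\to0$. Consequently $\langle\eta_j,\theta_j\rangle\to\mu\ne0$, and
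$$\frac{\langle\eta_j,p_j\rangle}{\nu_jr_j^2}=\frac{\langle\eta_j,\theta_j\rangle}{\mu_j}\cdot\frac{\psi(r_j)}{r_j\psi'(r_j)}\longrightarrow\frac1\alpha.$$
This contradicts $1/\alpha\notin E$. Thus $\mu=0$, and the limit of (3.5) is $\pi^*q\in\mathcal N_0X=\mathcal N_0S_F$. This proves (3.4). Now (1.5) follows from (2.1) and Lemma 2.2.

For the last assertion, put $Z=\{p\in X_N\cap B:g(p)<g(0)\}$. If $0\in\operatorname{cl}(M_\infty\cap Z)$, then $0\in\operatorname{cl}(X\cap\pi^{-1}Z)$, because $\pi x\to0$ forces $x\to0$ in $Y_\infty$. Conversely, if $0\in\operatorname{cl}(X\cap\pi^{-1}Z)$, choose a curve $x(t)\to0$ in $X\cap\pi^{-1}Z$ definable in $\mathbf R_{an}$. As $0\notin Z$, the Puiseux expansions show that $|\pi x(t)|$ is bounded below by a power of $|x(t)|$. Hence $x(t)\in Y_\infty$ for small $t$, and $0\in\operatorname{cl}(M_\infty\cap Z)$. ∎

The proof of (3.4) uses only that $S_F$ is closed and subanalytic and that $\pi$ is linear.

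**Example 3.9.** *Every rational $\alpha>2$ fails for some semialgebraic system.* Take $X_0=[-1,1]^2$ and $f(a,b)=(a,\frac12|b|^\alpha)$, so that $R_C^1=\mathbf Re_1$. The solutions ending at a small point $p=(a,c)$, $c\ge0$, satisfy $|x|^2=(2c)^{2/\alpha}+O(|p|^2)$. Therefore
$$T_0M_\alpha=\{p=(a,c):0\le2c\le|p|\}.$$
This cone contains $(-2,1)$ but not $(-2,1)+2e_1$. Hence $e_1\notin C_0M_\alpha$.

**Theorem 3.10.** *Every subanalytic system has property* (P2).

**Proof.** By Theorem 3.1 we may assume that $K$ is a subspace. Let $M=M_\infty$, and let $P$ be the orthogonal projection onto $K^\perp$. Theorem 3.8 and (2.1) give $\mathcal N_0M\subset K^\perp$. Combining this with Lemma 2.5(b), we find a continuous, strictly increasing function $\omega\ge\varepsilon_M$ with $\omega(0)=0$ and
$$|\langle\xi,Pp\rangle|\le\omega(|p|)|\xi||p|\qquad\forall p\in M,\ \forall\xi\in\mathcal N_pM. \tag{3.6}$$
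Put
$$\chi(r)=\int_0^r\sqrt{\omega(4\tau)}\,d\tau,\qquad M'=\{p\in M:|Pp|\le\chi(|p|)\}.$$
Then $\chi'(0)=0$, so $T_0M'\subset K$. Also $\chi(r)\ge\frac r2\sqrt{\omega(2r)}$.

Let $k\in K$ be a unit vector. For small $r$, a point $p\in M$ nearest to $rk$ satisfies $|p|\ge r/2$ and
$$|Pp|\le|p-rk|\le r\omega(r)\le\chi(r/2).$$
Hence $p\in M'$. It follows that $T_0M'=K$ and $\widehat{\mathcal N}_0M'=K^\perp$.

By (2.1), it remains to prove that $q\in K^\perp$ whenever $q=\lim q_j$, with $q_j\in\widehat{\mathcal N}_{p_j}M'$ and $0\ne p_j\to0$. If $|Pp_j|<\chi(|p_j|)$ infinitely often, then $q\in\mathcal N_0M\subset K^\perp$. Otherwise put $u_j=Pp_j/|Pp_j|$. By (2.2),
$$\xi_j:=\lambda_jq_j-\mu_j\big(u_j-\chi'(|p_j|)\,p_j/|p_j|\big)\in\mathcal N_{p_j}M.$$
Since $r\omega(r)=o(\chi(r))$, (3.6) gives $\langle\xi_j,u_j\rangle\to0$. Along a subsequence we obtain
$$\xi=\lambda q-\mu u\in K^\perp,\qquad u\in K^\perp,\qquad|u|=1,\qquad\langle\xi,u\rangle=0,\qquad\lambda+\mu=1.$$
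These relations exclude $\lambda=0$, and so $q\in K^\perp$. ∎

Together, these results give the classification announced in the introduction.

**Theorem 3.11.** *Let $K\subset\mathbf R^n$ be a closed convex cone. Consider all systems satisfying Hypothesis 2.1 for which $\operatorname{cl}R_C^N=K$.*

(i) *All of them have* (P1) *if and only if all of them have* (P2), *and this happens if and only if $K$ is not a linear subspace with $2\le\dim K\le n-1$.*

(ii) *All of them have* (P3) *if and only if $K=\{0\}$ or $\operatorname{int}K\ne\emptyset$.*

(iii) *For every $K$, those with a convex initial set and convex values have* (P2), *and the subanalytic ones have* (P2) *and* (P3).

**Proof.** Part (i) follows from Theorems 3.1–3.3, part (ii) from Theorems 3.2 and 3.4, and part (iii) from Theorems 3.5, 3.8 and 3.10. ∎

**Remark 3.12.** The counterexamples concern the reduction to a set of end points. Under the qualification $(R_C^N)^-\cap(C_{\bar x_N}X_N)^+=\{0\}$, the necessary conditions of [6] remain valid for every system. Indeed, by Lemma 2.2, Zheng's theorem [6, Theorem 2.2] then applies to the cost $g\circ\pi$ and the sets $S_F$ and $\pi^{-1}(X_N)$.
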